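# A Sharp Information Threshold for Infinite-Horizon Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy adaptation tries to recover a desired behavior in a new environment from little data. Its guarantees weaken with the horizon, because small estimation errors accumulate. We ask when a learner can generate, forever, the state trajectories of an ideal controller that knows the target dynamics. The target need not be able to reproduce the source. For smooth finite-dimensional problems with a randomized ideal policy, the answer is governed by one matrix $G$: the Fisher information of the ideal inverse model minus that of the ideal policy. If $G$ is positive definite, $O(\epsilon^{-4})$ training transitions give total variation distance $\epsilon$ on the entire infinite trajectory. If $G$ has a negative eigenvalue and actions have distinguishable effects, every learner is at distance one for almost every such target. We also find the exact number of deployment steps that one training transition buys. In finite MDPs, the criterion gives an explicit limit on the mismatch that adaptation can tolerate.

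## 1. Introduction

Policies are often trained in one environment and deployed in another, where data are expensive. Song et al. (2020) gave a general analysis of this problem. Their algorithm, PADA, fits a model of the target and selects actions whose predicted effects resemble those of the source policy. With $A$ actions and $T$ iterations, they bound the total variation distance between source and target state trajectories of length $H$ by $O(HA/\sqrt T+H\epsilon_0)$. Here $\epsilon_0$ measures how far the target is from being *adaptable*, that is, able to reproduce each source transition.

Some mismatch would remain even if the target were known. The first term is the price of learning, and it also appears to require a dependence on the horizon. Distinct ergodic Markov chains are mutually singular, so a frozen policy with any persistent error in its transitions is eventually at distance one. Continued learning does not obviously help: its squared errors have order $1/t$, and their sum diverges.

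We show that this price can be independent of the horizon, and we identify the threshold at which that becomes possible. Our benchmark is an *ideal policy*, any smooth randomized rule for acting when the target is known. It may reproduce the source, approximate it, or pursue reward.

The threshold comes from a balance of information. Sampling an ideal action uses up private information about the target. The executed action also returns private information, since the state trajectory does not reveal which action caused a transition. The first amount is the Fisher information $I_\pi$ of the policy. The second is the Fisher information $I_r$ of the inverse model, which we call *hindsight information*. With $G=I_r-I_\pi$, we prove three results.

- **Surplus.** If $G\succ0$, a simple recursion keeps the whole infinite state trajectory close to the ideal one. The state space is arbitrary, and the recursion needs no forward model.
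- **Deficit.** If $G$ has a negative eigenvalue, no finite amount of training prevents the two trajectory laws from being singular.
- **Exchange rate.** If a training transition carries information $J$, then $T$ transitions support a horizon of $R^\star T$ and asymptotically no more, where $R^\star=\sup\{R:J+RG\succeq0\}$.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the algorithm and the general theorems. Section 5 evaluates the threshold for several ideal policies. Proofs are in the appendices.

## 2. Related Work

**Policy Adaptation and Imitation Learning.** We take the state-trajectory criterion from Song et al. (2020). Adaptation through an inverse model appears in Christiano et al. (2016). Sun et al. (2019) and Kidambi et al. (2021) analyze imitation from observations with bounds polynomial in the horizon. Foster et al. (2024) obtain horizon-free bounds for behavior cloning, counted in demonstrations of length $H$. Our bounds count single transitions and allow $H=\infty$.

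**Adaptive Control.** Estimating while controlling is classical (Åström and Wittenmark, 1973; Mandl, 1974). Recent nonlinear results establish stability and vanishing average excess tracking error (Zhang et al., 2026; Li, 2026). Such guarantees still allow singular trajectory laws. Raginsky (2010) derives information-theoretic limits on adaptation, and Chang and Bloch (2023) study learning that is hidden from an observer. We know of no earlier threshold for reproducing the trajectory law of an informed controller.

**Feedback and Statistical Experiments.** An estimation error that stays independent of past outputs is familiar from recursive residuals (Brown et al., 1975) and posterior matching (Shayevitz and Feder, 2011). Our recursion has an approximate form of this property, even when the desired output law is unknown. Its analysis uses backward kernels in the manner of Del Moral et al. (2006). Comparing experiments through Fisher information is standard (Le Cam, 1986), and Axelrod et al. (2020) study generating more samples than one receives. Our lower bounds adapt the reasoning that confines superefficiency to null sets (Bahadur, 1964).

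## 3. Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. Action densities are taken with respect to a fixed measure $da$. The unknown target kernel is $f(ds'\mid s,a)$. The source policy and source dynamics together induce a known kernel $p(ds'\mid s)$. All processes have the same initial distribution.

A *learner* first observes $T$ training transitions at state-action pairs of its choice. It then controls one fresh trajectory without resets. It may randomize and use everything it has observed. We write $\rho^H$ for the law of its states $(s_0,\dots,s_H)$, where $H\le\infty$. This law includes the training randomness unless we condition on it.

Total variation distance is $\|P-Q\|=\sup_B|P(B)-Q(B)|$. Euclidean and operator norms are written $|\cdot|$. As in Song et al. (2020), rewards depend only on states, so total variation controls every bounded return.

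## 4. Policy Adaptation with Hindsight Information

### 4.1 Basic Definitions

Let $\pi_\star$ be the ideal policy for the target. Its state kernel $q$ and inverse model $r_\star$ are defined by Bayes' rule:

$$
\pi_\star(a\mid s)\,da\,f(ds'\mid s,a)=q(ds'\mid s)\,r_\star(a\mid s,s')\,da. \tag{1}
$$

Write $\rho_\star^H$ for the trajectory law of $q$. In general the learner knows none of $\pi_\star$, $q$ and $r_\star$.

The learner has families of positive probability densities $\pi_\theta(a\mid s)$ and $r_\theta(a\mid s,s')$, indexed by an open set $\Theta\subset\mathbb R^d$. Let $u_\theta=\nabla\log\pi_\theta$ and $v_\theta=\nabla\log r_\theta$. The net information in a transition is

$$
\Gamma_\theta(s,s')=\int v_\theta v_\theta^\top\, r_\theta(a\mid s,s')\,da-\int u_\theta u_\theta^\top\,\pi_\theta(a\mid s)\,da .
$$

This matrix can be indefinite.

### 4.2 Algorithm

**Algorithm 1.** The inputs are a number $N\ge1$, a symmetric matrix function $K(\theta)$, and a random initial parameter $\theta_0$. For $t=0,1,\dots$:

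1. Draw $a_t\sim\pi_{\theta_t}(\cdot\mid s_t)$ and observe $s_{t+1}$.
2. Form the information balance
$$
\Lambda_t(\theta)=NK(\theta)+\sum_{i<t}\Gamma_\theta(s_i,s_{i+1}).
$$
3. Update
$$
\theta_{t+1}=\theta_t+\Lambda_t(\theta_t)^{-1}\,\nabla_\theta\log\frac{r_\theta(a_t\mid s_t,s_{t+1})}{\pi_\theta(a_t\mid s_t)}\bigg|_{\theta=\theta_t}.
$$

If a step is undefined, act arbitrarily from then on.

To see the purpose of the update, imagine an observer who knows the target and sees only states. Suppose that, to this observer, the parameter error is centered with covariance $\Lambda_t^{-1}$. Seeing the next state shifts its mean by about $\Lambda_t^{-1}\mathbb E[u\mid s,s']$. Since $\mathbb E[v\mid s,s']=0$, the update cancels that shift.

### 4.3 Analysis

**Assumption 1 (Realizability and Smoothness).** There is $\theta^\star$ with $\pi_{\theta^\star}=\pi_\star$ and $r_{\theta^\star}=r_\star$. For some $L\ge1$, the ball of radius $1/L$ about $\theta^\star$ lies in $\Theta$. On this ball, $\log\pi_\theta$ and $\log r_\theta$ are $C^3$, with derivatives of orders one to three bounded by $L$ uniformly in $(s,a,s')$.

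We abbreviate $\Lambda_t=\Lambda_t(\theta^\star)$. This matrix is a function of the state trajectory.

**Theorem 1 (Main Theorem).** *Suppose Assumption 1 holds. Let $K$ be $C^1$, with $K$ and its derivative bounded by $L$ on the same ball, and let $K(\theta^\star)\succeq\gamma I$ for some $\gamma\in(0,1]$. For every $H\le\infty$, Algorithm 1 satisfies*

$$
\|\rho^H-\rho_\star^H\|\le\big\|\mathrm{Law}(\theta_0)-\mathcal N(\theta^\star,\Lambda_0^{-1})\big\|+\frac{C}{\sqrt N}+\rho_\star^\infty\big(\exists\,t<H:\ \Lambda_t\not\succeq\gamma(N+t)I\big),
$$

*where $C$ is polynomial in $d$, $L$ and $1/\gamma$.*

The last term is the chance that the balance runs low along an *ideal* trajectory. Mixing gives a simple way to bound it.

**Assumption 2 (Mixing).** The kernel $q$ has a stationary law $\mu$, and $\sup_s\|q^k(\cdot\mid s)-\mu\|$ decays geometrically in $k$.

With expectations under the stationary ideal process and scores at $\theta^\star$, define

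$$
I_\pi=\mathbb E[uu^\top],\qquad I_r=\mathbb E[vv^\top],\qquad G=I_r-I_\pi .
$$

**Corollary 2 (Surplus).** *Suppose Assumptions 1 and 2 hold and $G\succ0$. Given any $\hat\theta$ with $|\hat\theta-\theta^\star|\le\Delta\le1$, run Algorithm 1 with $K=I$, $N=1/\Delta$ and $\theta_0\sim\mathcal N(\hat\theta,I/N)$. Then*

$$
\|\rho^\infty-\rho_\star^\infty\|\le C\sqrt\Delta,
$$

*where $C$ depends only on $d$, $L$, $\lambda_{\min}(G)$ and the mixing constants.*

**Remark.** The bound holds conditionally on the training data. With an estimator of the usual accuracy $\Delta=O(T^{-1/2})$, it reaches $\epsilon$ after $O(\epsilon^{-4})$ transitions. Coupling $q$ and $p$ step by step then gives, for all $H$ at once,

$$
\|\rho^H-\rho^H_{\rm source}\|\le O(T^{-1/4})+\sum_{t<H}\mathbb E_{\rm source}\|q(\cdot\mid s_t)-p(\cdot\mid s_t)\| .
$$

Only the ideal policy's own mismatch grows with the horizon.

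For lower bounds, the parameter must index actual environments.

**Definition (Regular Family).** A family of targets and ideal policies $(f_\theta,\pi_\theta)_{\theta\in\Theta}$ with finite $\mathcal A$ is *regular* if the following hold.

1. The $f_\theta$ have positive densities with respect to a common measure. Both $\log f_\theta$ and $\log\pi_\theta$ are $C^3$, with derivatives of orders one to three bounded uniformly in $(s,a,s')$, locally in $\theta$.
2. Each induced kernel $q_\theta$ satisfies Assumption 2.
3. Actions are distinguishable: for each $\theta$ there are bounded measurable functions $\chi_a$ with $\int\chi_a(s,s')f_\theta(ds'\mid s,b)=\mathbf 1\{a=b\}$.

For finite $\mathcal S$, condition 3 says that the vectors $f_\theta(\cdot\mid s,a)$, $a\in\mathcal A$, are linearly independent at each state.

A regular family satisfies Assumption 1 at every parameter, with $r_\theta=\pi_\theta f_\theta/q_\theta$. Let $I_f$ and $I_q$ be the stationary Fisher informations of $f_\theta$ and $q_\theta$. The chain rule for Fisher information, applied to both sides of (1), gives $I_\pi+I_f=I_q+I_r$. Hence

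$$
G=I_f-I_q. \tag{2}
$$

A deficit therefore means that ideal states reveal some feature of the target faster than the learner's transitions do.

**Theorem 3 (Deficit).** *Fix a regular family, a finite $T$, and any learner. For Lebesgue-almost every $\theta$ at which $G(\theta)$ has a negative eigenvalue,*

$$
\|\rho_\theta^\infty-\rho_{\star,\theta}^\infty\|=1 .
$$

The exceptional null set is needed because a learner can guess one target in advance.

Finally, suppose the training pairs $(s,a)$ are independent draws from a fixed distribution. Let $J(\theta)\succ0$ be the Fisher information of one training transition, and put

$$
R^\star(\theta)=\sup\{R\ge0:J(\theta)+RG(\theta)\succeq0\}\in(0,\infty].
$$

**Theorem 4 (Exchange Rate).** *Fix a regular family, a parameter $\theta$ and $R>0$. Let $H=\lfloor RT\rfloor$ and $T\to\infty$.*

*(a) Suppose $R<R^\star(\theta)$. Let $\hat\theta_T$ be efficient, meaning $\sqrt T(\hat\theta_T-\theta)\Rightarrow\mathcal N(0,J^{-1})$, as is any consistent maximum likelihood estimator. Run Algorithm 1 with $N=T$, $K=(J^{-1}+\eta I)^{-1}$ and $\theta_0\sim\mathcal N(\hat\theta_T,\eta I/T)$. For every sufficiently small $\eta>0$, we have $\|\rho_\theta^H-\rho_{\star,\theta}^H\|\to0$.*

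*(b) Suppose $R>R^\star(\theta)$. There is $\epsilon>0$ such that, for every sequence of learners and every neighborhood $U$ of $\theta$,*

$$
\liminf_{T\to\infty}\ \sup_{\theta'\in U}\|\rho_{\theta'}^H-\rho_{\star,\theta'}^H\|\ge\epsilon .
$$

## 5. Applications

### 5.1 Adaptable Targets

Suppose the ideal policy reproduces the source, so $q=p$. Take a family $r_\theta$ that contains its inverse model and has the smoothness in Assumption 1. Set

$$
\pi_\theta(a\mid s)=\int r_\theta(a\mid s,s')\,p(ds'\mid s). \tag{3}
$$

This policy samples a desired next state from the source and passes it to the inverse model. Assumption 1 then holds, with a larger $L$.

Differentiating (3) gives $u=\mathbb E[v\mid s,a]$, and so

$$
G=\mathbb E\,\mathrm{Cov}(v\mid s,a)\succeq0 .
$$

There is never a deficit. Unless some nontrivial linear combination of the scores is determined by $(s,a)$, Corollary 2 applies to every mixing source.

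### 5.2 Targets That Are Not Adaptable

Let the spaces be finite, with $2\le|\mathcal A|\le|\mathcal S|$, and let $p$ be positive. A natural ideal policy is the best mixture of actions in Kullback–Leibler divergence:

$$
\pi_\star(\cdot\mid s)=\arg\min_{x}\ D_{\rm KL}\Big(p(\cdot\mid s)\,\Big\|\,\sum_a x_af(\cdot\mid s,a)\Big). \tag{4}
$$

Let $\mathcal F$ be the open set of positive kernels that have distinguishable actions and for which (4) gives every action positive probability. Define

$$
\kappa(f)=\max_s\ \max_{\varphi:\mathcal A\to\mathbb R\text{ nonconstant}}\ \sum_{s'}\frac{p(s'\mid s)^2}{q(s'\mid s)}\cdot\frac{\mathrm{Var}(\varphi(a)\mid s,s')}{\mathrm{Var}(\varphi(a)\mid s)},
$$

with variances under (1).

**Theorem 5 (Mismatch Threshold).** *There is a learner with $\|\rho^\infty-\rho_\star^\infty\|=O(T^{-1/4})$ at every $f\in\mathcal F$ with $\kappa(f)<1$, with a constant depending on $f$. This open region contains all adaptable targets in $\mathcal F$. For every learner and every $T$, the distance is one at almost every $f\in\mathcal F$ with $\kappa(f)>1$.*

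**Example.** Let states be pairs $y\in\{\pm1\}^2$, let $a\in\{\pm1\}$, and take $\alpha,b\in(0,1)$. Set

$$
f(y\mid s,a)=\frac{1+\alpha ay_1}{4},\qquad p(y\mid s)=\frac{1+by_2}{4}.
$$

Then $\pi_\star$ and $q$ are uniform, and $\kappa=(1+b^2)(1-\alpha^2)$. For unknown targets near this one, the threshold is $b=\alpha/\sqrt{1-\alpha^2}$. The strength $\alpha$ of the actions determines how much mismatch $b$ can be tolerated.

### 5.3 Other Ideal Policies

The choice of divergence in (4) matters. Call $h(s,s')$ *neutral* if $\sum_{s'}f(s'\mid s,a)h(s,s')=0$ for all $s,a$. Nonzero neutral functions exist whenever $|\mathcal A|<|\mathcal S|$.

**Proposition 6.** *Consider a positive $C^3$ rule $f\mapsto\pi_f$ on an open set of positive finite kernels with distinguishable actions. If its derivative at $f$ in the direction $fh$ is nonzero for some neutral $h$, then $G(f)$ has a negative eigenvalue.*

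Rule (4) is constant along these directions. Least-squares matching is not. Appendix C gives an adaptable target near which (4) can be followed forever, while least-squares matching is impossible almost everywhere.

The criterion also applies to policies that seek reward. Take two actions with success probabilities $m_0\ne m_1$, and let the state record the last outcome. Suppose the ideal policy plays $a$ with probability $x_a\propto e^{\beta m_a}$. Then $G\succ0$ exactly when

$$
2\beta(1-m_0-m_1)+\beta^2\big[x_0m_1(1-m_1)+x_1m_0(1-m_0)\big]<1, \tag{5}
$$

and the reverse strict inequality gives a deficit. Near fair coins, the critical inverse temperature tends to $2$. Below it, the learner can be coupled with the informed softmax policy so that, with high probability, their rewards agree at every step.

## 6. Conclusion

The statistical cost of adaptation is bounded in the horizon when hindsight information exceeds policy information. It is linear in the horizon, with an exact coefficient, when hindsight information falls short.

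Our results assume a finite-dimensional parameter, bounded scores and a randomized ideal policy. The lower bounds also need distinguishable actions. When $G$ is positive semidefinite and singular, Theorem 4 gives sublinear training cost, but we do not decide whether that cost is bounded. We do not claim that the exponent $1/4$ is optimal.

## A. Analysis of Algorithm 1 (Proof of Theorem 1)

It suffices to treat finite $H$, since the distance at $H=\infty$ is the supremum of the finite-horizon distances. Paying the first term of the theorem, we may assume $\theta_0\sim\mathcal N(\theta^\star,\Lambda_0^{-1})$.

Constants $C$, and those in $O(\cdot)$, are polynomial in $d,L,1/\gamma$. We may assume that $N$ exceeds any fixed such polynomial, because the bound is otherwise trivial. Set

$$
n_t=N+t,\qquad e_t=\theta_t-\theta^\star,\qquad X_t=e_t^\top\Lambda_te_t,\qquad \varepsilon_t=|e_t|+n_t^{-1/2},
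$$

and define the stopping times

$$
\sigma=H\wedge\inf\{t:\Lambda_t\not\succeq\gamma n_tI\},\qquad
\tau=\sigma\wedge\inf\{t:|e_t|>n_t^{-1/3}\}.
$$

Note that $\sigma$ depends only on the states.

Write the update as $\theta_{t+1}=\Psi_t(\theta_t)$. The map $\Psi_t$ depends on $s_0,\dots,s_{t+1}$ and $a_t$, but not on earlier actions or iterates.

Let $B_t$ be the ball of radius $n_t^{-1/3}$ about $\theta^\star$. Both $\Lambda_t(\cdot)$ and its derivative are $O(n_t)$. So for $t<\sigma$ we have $\Lambda_t(\theta)\succeq\gamma n_tI/2$ on $B_t$, and

$$
|\Psi_t(\theta)-\theta|+|\nabla\Psi_t(\theta)-I|\le C/n_t\le 1/(2L)\qquad(\theta\in B_t).
$$

Thus $\Psi_t$ is injective on $B_t$, has positive Jacobian determinant, and maps into the ball of Assumption 1. Since $\Lambda_t$ has bounded increments, also $\Lambda_\sigma\succ0$.

For $t\le\sigma$, let $\phi_t$ be the density of $\mathcal N(\theta^\star,\Lambda_t^{-1})$. For $t<\tau$, define

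$$
z_t=\log\frac{\pi_{\theta_t}}{\pi_\star}-\log\frac{r_{\theta_{t+1}}}{r_\star}-\log\det\nabla\Psi_t(\theta_t)+\log\frac{\phi_t(\theta_t)}{\phi_{t+1}(\theta_{t+1})},
$$

where policies and inverse models are evaluated at $(s_t,a_t,s_{t+1})$. Put $Z=\sum_{t<\tau}z_t$.

The first lemma shows that $Z$ serves as a log-likelihood ratio against the ideal process.

**Lemma A.1 (Change of Measure).** *For every event $E$ determined by $(s_0,\dots,s_\sigma)$,*

$$
\mathbb E\big[\mathbf 1_E\mathbf 1_{\{\tau=\sigma\}}e^{-Z}\big]\le\rho_\star^H(E).
$$

*Proof.* Fix a state path, and write $\Psi_{t,a}$ for the update map when $a_t=a$. Let $\nu_0$ be Lebesgue measure. For $t<\sigma$, define

$$
\nu_{t+1}(F)=\int da\int_{B_t}\mathbf 1\{\Psi_{t,a}(\theta)\in F\}\;r_{\Psi_{t,a}(\theta)}(a\mid s_t,s_{t+1})\,\det\nabla\Psi_{t,a}(\theta)\;\nu_t(d\theta).
$$

If $\nu_t\le\nu_0$, the injective substitution $\theta'=\Psi_{t,a}(\theta)$ gives

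$$
\nu_{t+1}(F)\le\int_{F\cap\Theta}\int r_{\theta'}(a\mid s_t,s_{t+1})\,da\,d\theta'\le\nu_0(F).
$$

By induction, $\int\phi_\sigma\,d\nu_\sigma\le1$.

By (1), the learner draws $(a_t,s_{t+1})$ from

$$
\frac{\pi_{\theta_t}}{\pi_\star}\;q(ds'\mid s_t)\,r_\star(a\mid s_t,s')\,da .
$$

Multiplying the law of the stopped history by $e^{-Z}$ cancels the initial density $\phi_0$, the policy ratios, and the factors $r_\star$. The expectation in the lemma therefore equals $\mathbb E_{\rho_\star}[\mathbf 1_E\int\phi_\sigma\,d\nu_\sigma]$. ∎

Next we show that the first-order terms of $z_t$ cancel identically and that its second-order terms have mean zero. Let $\mathbb E_t$ denote expectation given the full history before $a_t$ is drawn.

**Lemma A.2 (One Step).** *On $\{t<\tau\}$,*

$$
|z_t|\le C\varepsilon_t^2,\qquad|\mathbb E_tz_t|\le C\varepsilon_t^3,\qquad\mathbb E_te^{(X_{t+1}-X_t)/4}\le1+C/n_t .
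$$

*Proof.* Drop the index $t$. Evaluate $u$, $v$, $\Gamma$, $c=v-u$ and $D=\nabla^2\log(r_\theta/\pi_\theta)$ at $\theta^\star$ and the current transition. Let $\mathbb E_\star$ be the one-step expectation when the action is drawn from $\pi_\star$. Differentiating $\int\pi_\theta\,da=\int r_\theta\,da=1$ and using (1) gives

$$
\mathbb E_\star c=0,\qquad\mathbb E_\star\Gamma=-\mathbb E_\star D=\mathbb E_\star[vv^\top-uu^\top]. \tag{6}
$$

The actual one-step law has density $1+e^\top u+O(\varepsilon^2)$ with respect to the ideal one. Also $1/n\le\varepsilon^2$ and $\varepsilon^3\le8/n$.

Let $\delta=\theta_{t+1}-\theta_t$ and $W=\Lambda\,\Lambda_t(\theta_t)^{-1}-I$. The matrix $W$ is determined by the past and is $O(\varepsilon)$. Taylor's theorem gives

$$
\Lambda\delta=c+De+Wc+O(\varepsilon^2).
$$

Since $X_{t+1}=(e+\delta)^\top(\Lambda+\Gamma)(e+\delta)$,

$$
X_{t+1}-X_t=2e^\top c+e^\top(2D+\Gamma)e+2e^\top Wc+c^\top\Lambda^{-1}c+O(\varepsilon^3). \tag{7}
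$$

The terms of $z_t$ expand as

$$
\begin{aligned}
\log\frac{\pi_{\theta_t}}{\pi_\star}-\log\frac{r_{\theta_{t+1}}}{r_\star}&=-e^\top c-\tfrac12e^\top De-v^\top\Lambda^{-1}c+O(\varepsilon^3),\\
\log\det\nabla\Psi_t(\theta_t)&=\operatorname{tr}(\Lambda^{-1}D)+\omega^\top c+O(\varepsilon^3),\\
\log\frac{\phi_t(\theta_t)}{\phi_{t+1}(\theta_{t+1})}&=\tfrac12(X_{t+1}-X_t)-\tfrac12\operatorname{tr}(\Lambda^{-1}\Gamma)+O(n^{-2}).
\end{aligned}
$$

Here $\omega_j=\sum_i\partial_i(\Lambda_t(\theta)^{-1})_{ij}$ at $\theta=\theta_t$. The vector $\omega$ is determined by the past and is $O(1/n)$.

Substitute (7) and use

$$
\tfrac12c^\top\Lambda^{-1}c-v^\top\Lambda^{-1}c=\tfrac12\big(u^\top\Lambda^{-1}u-v^\top\Lambda^{-1}v\big).
$$

This yields

$$
z_t=\tfrac12e^\top(D+\Gamma)e+(W^\top e-\omega)^\top c-\operatorname{tr}\Big(\Lambda^{-1}\big[D+\tfrac12\Gamma+\tfrac12(vv^\top-uu^\top)\big]\Big)+O(\varepsilon^3).
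$$

Each of the three explicit terms is $O(\varepsilon^2)$ and has $\mathbb E_\star$-mean zero by (6). Passing from $\mathbb E_\star$ to $\mathbb E_t$ changes these means by $O(\varepsilon^3)$. This proves the first two claims.

For the third, (6), (7) and $v=c+u$ give

$$
\begin{aligned}
\mathbb E_t[X_{t+1}-X_t]&=\mathbb E_\star\big[2(e^\top c)(e^\top u)-(e^\top v)^2+(e^\top u)^2\big]+O(1/n)\\
&=-\mathbb E_\star(e^\top c)^2+O(1/n).
\end{aligned}
$$

Also $\mathbb E_t(X_{t+1}-X_t)^2=4\,\mathbb E_\star(e^\top c)^2+O(1/n)$ and $|X_{t+1}-X_t|^3=O(1/n)$. Expanding the exponential,

$$
\mathbb E_t\exp\big((X_{t+1}-X_t)/4\big)=1-\tfrac18\mathbb E_\star(e^\top c)^2+O(1/n).\qquad∎
$$

The last claim of Lemma A.2 controls the parameter error.

**Lemma A.3 (Size of the Error).** *We have $\mathbb P(\tau<\sigma)\le C/N$, and*

$$
\mathbb E\sum_{t<\tau}\varepsilon_t^4\le\frac CN,\qquad\mathbb E\sum_{t<\tau}\varepsilon_t^3\le\frac C{\sqrt N}.
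$$

*Proof.* Put $\ell_t=1+\log(n_t/N)$. Since $X_0$ is $\chi^2_d$, Lemma A.2 gives

$$
\mathbb E\exp(X_{t\wedge\tau}/4)\le2^{d/2}\prod_{i<t}(1+C/n_i)\le\exp(C\ell_t).
$$

Hence $\mathbb P(X_{t\wedge\tau}>x)\le\exp(C\ell_t-x/4)$.

If $\tau=t<\sigma$, then $X_t>\gamma n_t^{1/3}$. As $N$ is large, this has probability at most $n_t^{-2}$. Summing over $t$ proves the first claim.

The tail bound also gives $\mathbb EX_{t\wedge\tau}^2\le C\ell_t^2$. For $t<\tau$ we have $\varepsilon_t^2\le C(1+X_t)/n_t$. So the two sums are at most $C\sum_t(\ell_t/n_t)^2$ and $C\sum_t(\ell_t/n_t)^{3/2}$. Comparison with integrals finishes the proof. ∎

**Proof of Theorem 1.** Split $Z$ into the martingale $\sum_{t<\tau}(z_t-\mathbb E_tz_t)$ and the sum of conditional means. Lemmas A.2 and A.3 give

$$
\mathbb E|Z|\le C\Big(\mathbb E\sum_{t<\tau}\varepsilon_t^4\Big)^{1/2}+C\,\mathbb E\sum_{t<\tau}\varepsilon_t^3\le\frac C{\sqrt N}.
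$$

For an event $E$ as in Lemma A.1, the inequality $1-e^{-Z}\le|Z|$ gives

$$
\rho^H(E)-\rho_\star^H(E)\le\mathbb P(\tau<\sigma)+\mathbb E|Z|\le C/\sqrt N .
$$

The two state paths stopped at $\sigma$ can therefore be coupled to agree except with probability $C/\sqrt N$. If they agree and $\sigma=H$, the full paths agree. Adding $\rho_\star^H(\sigma<H)$ proves the theorem. ∎

### A.1 Proofs of Corollary 2 and Theorem 4(a)

**Lemma A.4 (Concentration).** *Suppose Assumption 2 holds. Let $g(s,s')$ be bounded with stationary mean $\bar g$, and let $\gamma>0$. There is $C'$, depending only on $\gamma$, the bound on $g$ and the mixing constants, such that*

$$
\rho_\star^\infty\Big(\exists t:\ \Big|\sum_{i<t}\big(g(s_i,s_{i+1})-\bar g\big)\Big|>\gamma(N+t)\Big)\le C'e^{-N/C'}.
$$

*Proof.* Let $g_0(s)=\int g(s,s')q(ds'\mid s)-\bar g$. The function $V=\sum_{k\ge0}q^kg_0$ is bounded and satisfies $V-qV=g_0$. Hence

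$$
g(s_i,s_{i+1})-\bar g+V(s_{i+1})-V(s_i)
$$

are bounded martingale differences. Azuma's inequality bounds the probability at time $t$ by $C'e^{-(N+t)/C'}$. Sum over $t$ and enlarge $C'$. ∎

**Proof of Corollary 2.** Take $\gamma=\frac12\min\{1,\lambda_{\min}(G)\}$, so that $NI+tG\succeq2\gamma(N+t)I$. Apply Lemma A.4 to the entries of $\Gamma_{\theta^\star}$ with tolerance $\gamma/d$. The last term of Theorem 1 is then exponentially small in $N$. By Pinsker's inequality, the first term is at most $\frac12\sqrt N|\hat\theta-\theta^\star|$. Thus, for any $N\ge1$,

$$
\|\rho^\infty-\rho_\star^\infty\|\le\tfrac12\sqrt N\,|\hat\theta-\theta^\star|+C'/\sqrt N. \tag{8}
$$

Set $N=1/\Delta$. ∎

**Proof of Theorem 4(a).** Since $J\succ0$ and $R<R^\star$, we have $J+RG\succ0$. For small $\eta$, also $K+RG\succ0$. By convexity, $K+xG\succeq2\gamma(1+x)I$ for some $\gamma>0$ and all $x\in[0,R]$. Lemma A.4 then shows that the last term of Theorem 1 tends to zero.

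The density of $\sqrt T(\theta_0-\theta)$ is a fixed Gaussian density convolved with the law of $\sqrt T(\hat\theta_T-\theta)$. By weak convergence, it converges pointwise to the density of $\mathcal N(0,K^{-1})$. Scheffé's lemma gives convergence in total variation, so the first term also tends to zero. ∎

## B. Lower Bounds (Proofs of Theorems 3 and 4(b))

Write $\mathrm{Af}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. It cannot decrease under marginalization. By Cauchy–Schwarz, moving one argument by $\epsilon$ in total variation changes it by at most $\sqrt{2\epsilon}$.

The next lemma covers two settings, each with horizon $n\to\infty$.

- **Setting I.** The learner may depend on $n$ and receives $T_n$ independent training transitions as in Theorem 4, with $T_n/n\to b$. The event $E$ is the whole path space.
- **Setting II.** The learner and $T$ are fixed, and the term $bJ$ is read as zero. The event $E$ depends on finitely many states and has positive probability under both $\rho_\theta$ and $\rho_{\star,\theta}$.

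**Lemma B.1 (Information Comparison).** *In a regular family, let $\sqrt n(\theta_n-\theta)\to w$. Suppose that, along a sequence of $n$,*

$$
\|\rho_{\theta'}^n(\cdot\mid E)-\rho_{\star,\theta'}^n(\cdot\mid E)\|\le\epsilon\qquad\text{for }\theta'\in\{\theta,\theta_n\}.
$$

*Then, with all matrices evaluated at $\theta$,*

$$
\exp(-w^\top I_qw/8)\ge\exp\big(-w^\top(I_f+bJ)w/8\big)-C_0\sqrt\epsilon .
$$

*The constant $C_0$ depends only on $w$, $b$ and the local derivative bound.*

*Proof.* Consider Setting I. Let $P_\theta$ be the law of the learner's full history, including training. The learner's choices cancel in $dP_{\theta_n}/dP_\theta$. This ratio is therefore a product of factors $\lambda_j=f_{\theta_n}/f_\theta$, one for each observed transition.

Let $i(s,a)$ be the Fisher information of $f_\theta(\cdot\mid s,a)$ in direction $w$. Conditioning on the history through the $j$th action, we have uniformly

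$$
\alpha_j:=\mathbb E[\sqrt{\lambda_j}\mid\text{past}]=1-\tfrac12\mathbb E[(\sqrt{\lambda_j}-1)^2\mid\text{past}]=1-\frac{i(s_j,a_j)}{8n}+o(1/n).
$$

The product $M=\prod_j\sqrt{\lambda_j}/\alpha_j$ has mean one. Its second moment is at most $\sup\prod_j\alpha_j^{-2}$, which is bounded in terms of the stated quantities. With $\bar\imath=n^{-1}\sum_ji(s_j,a_j)$,

$$
\mathrm{Af}(P_\theta,P_{\theta_n})=\mathbb E[M\exp(-\bar\imath/8)]+o(1). \tag{9}
$$

The same calculation for the ideal state chain, together with Lemma A.4, gives

$$
\mathrm{Af}(\rho_{\star,\theta}^n,\rho_{\star,\theta_n}^n)\to\exp(-w^\top I_qw/8). \tag{10}
$$

It remains to show that the learner cannot collect extra information through its choice of actions. Put $g(s,s')=\sum_ai(s,a)\chi_a(s,s')$. Under every policy, $g(s_t,s_{t+1})-i(s_t,a_t)$ are bounded martingale differences. Under the ideal law, the average of $g$ tends in probability to $w^\top I_fw$.

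That average depends only on states, and the learner's state law is within $\epsilon$ of the ideal one. The training contribution to $\bar\imath$ tends in probability to $b\,w^\top Jw$. So for each $\zeta>0$,

$$
P_\theta\big(\bar\imath>w^\top(I_f+bJ)w+\zeta\big)\le\epsilon+o(1).
$$

By Cauchy–Schwarz, $M$ has expectation $O(\sqrt\epsilon)+o(1)$ on this event. Letting $\zeta\to0$ in (9),

$$
\liminf\mathrm{Af}(P_\theta,P_{\theta_n})\ge\exp\big(-w^\top(I_f+bJ)w/8\big)-O(\sqrt\epsilon).
$$

Now marginalize to the states, replace both state laws by the ideal ones at a cost of $2\sqrt{2\epsilon}$, and use (10).

In Setting II, suppose $E$ depends on $s_0,\dots,s_k$. Conditioning multiplies the likelihood ratio by $P_\theta(E)/P_{\theta_n}(E)$. This factor and the first $T+k$ transition factors are uniformly $1+o(1)$. Later transitions have unchanged conditional laws. The same holds for the ideal chain, whose law of large numbers survives conditioning on an event of positive probability. The argument above therefore applies to the remaining factors. ∎

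**Proof of Theorem 4(b).** Choose $w$ with $w^\top(J+RG)w<0$, and put $b=1/R$. By (2), $w^\top(I_f+bJ)w<w^\top I_qw$. So the conclusion of Lemma B.1 fails for some $\epsilon>0$ that does not depend on the learner. Take $n=H$ and $\theta_n=\theta+w/\sqrt n$. For all large $T$, the distance must then exceed $\epsilon$ at $\theta$ or at $\theta_n$. ∎

To obtain distance one, we amplify any overlap between two trajectory laws. Fix refining finite partitions $\mathcal P_k$ that generate the $\sigma$-field of infinite state paths, with each cell depending on finitely many coordinates. There are countably many cells in total.

**Lemma B.2 (Amplification).** *If $\|P-Q\|<1$ and $\epsilon>0$, then some cell $E$ has $P(E),Q(E)>0$ and $\|P(\cdot\mid E)-Q(\cdot\mid E)\|\le\epsilon$.*

*Proof.* Let $\lambda=(P+Q)/2$ and $Y=dP/d\lambda$, so that $dQ/d\lambda=2-Y$. The set $\{0<Y<2\}$ has positive $\lambda$-measure. By martingale convergence, $y_k=\mathbb E_\lambda[Y\mid\mathcal P_k]\to Y$ and $\mathrm{Var}_\lambda(Y\mid\mathcal P_k)\to0$ almost surely.

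Choose a point of $\{0<Y<2\}$ where both limits hold, and let $E_k$ be its cell. Relative to $\lambda(\cdot\mid E_k)$, the two conditional laws have densities $Y/y_k$ and $(2-Y)/(2-y_k)$. The $L^1$ distance of each from $1$ tends to zero. ∎

**Proof of Theorem 3.** The distances below are measurable in $\theta$, being suprema over a countable algebra. Suppose that on a set of positive measure we have both $G\not\succeq0$ and distance less than one.

By (2) and countable additivity, we can pass to a subset of positive measure with a common local derivative bound, a common rational vector $w$, and a common $c_0>0$ such that

$$
\exp(-w^\top I_fw/8)-\exp(-w^\top I_qw/8)\ge c_0 .
$$

Choose $\epsilon$ with $C_0\sqrt\epsilon<c_0$. By Lemma B.2 and countability, a single cell $E$ gives conditional distance at most $\epsilon$ on a further subset $U$ of positive measure.

Let $\theta\in U$ be a Lebesgue density point of $U$. Then there are $\theta_n\in U$ with $\sqrt n(\theta_n-\theta)\to w$. This contradicts Lemma B.1 in Setting II. ∎

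## C. Proofs for Section 5

**Proof of Theorem 5.** Fix a state and suppress it from the notation. Write $y$ for the next state and $x=\pi_\star$. Since the rows of $f$ are independent and $p$ is positive, the objective in (4) has positive definite Hessian. Its interior minimizer is therefore smooth in $f$. It is characterized by

$$
\sum_yp(y)\frac{f(y\mid a)}{q(y)}=1,\qquad\text{equivalently}\qquad x_a=\sum_yp(y)\,r_\star(a\mid y),\qquad\text{for all }a. \tag{11}
$$

Let $\theta$ range over all positive inverse models, and define $\pi_\theta$ by (3). Equation (11) gives Assumption 1, and positivity of $q$ gives Assumption 2.

*The sign of $G$.* The matrix $G$ is block diagonal over states, with positive weights $\mu(s)$. A tangent vector in one block is an array $\xi(a\mid y)$ with $\sum_a\xi(a\mid y)=0$. Put $\langle\xi,\varphi\rangle=\sum_{y,a}p(y)\xi(a\mid y)\varphi(a)$. The two information forms are

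$$
I_r(\xi)=\sum_{y,a}q(y)\frac{\xi(a\mid y)^2}{r_\star(a\mid y)},\qquad
I_\pi(\xi)=\sum_a\frac{\big(\sum_yp(y)\xi(a\mid y)\big)^2}{x_a}=\max_\varphi\frac{\langle\xi,\varphi\rangle^2}{\mathrm{Var}(\varphi)} .
$$

Cauchy–Schwarz gives

$$
\max_{\xi\ne0}\frac{\langle\xi,\varphi\rangle^2}{I_r(\xi)}=\sum_y\frac{p(y)^2}{q(y)}\mathrm{Var}(\varphi\mid y),
$$

with the maximum attained at $\xi=(p/q)\,r_\star\,(\varphi-\mathbb E[\varphi\mid y])$. Thus $\kappa$ is the largest value of $I_\pi(\xi)/I_r(\xi)$. It follows that $G\succ0$ when $\kappa<1$, and that $G$ has a negative eigenvalue when $\kappa>1$.

*The case $\kappa<1$.* Divide the training transitions evenly among state-action pairs. Let $\hat\theta$ be the ideal inverse model of the empirical kernel, chosen arbitrarily if that kernel is outside $\mathcal F$. Smoothness and Hoeffding's inequality give $\mathbb E|\hat\theta-\theta^\star|=O(T^{-1/2})$. Apply (8) with $N=\sqrt T$ and average over the training data.

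If the target is adaptable, then $q=p$. The law of total variance gives $\kappa\le1$, with equality only if $\mathbb E[\varphi\mid y]$ equals a constant $k$ for some nonconstant $\varphi$. That would imply $\sum_ax_a(\varphi(a)-k)f(\cdot\mid a)=0$, contradicting independence. Hence $\kappa<1$. The region $\{\kappa<1\}$ is open because $\kappa$ is continuous.

*The case $\kappa>1$.* Parametrized by $f$ itself, $\mathcal F$ is a regular family. Its matrix $G$ is the pullback of the one above under $f\mapsto r_\star$. By Theorem 3, it suffices to show that this map has surjective derivative. We construct a smooth local right inverse.

Given $r'$ near $r_\star$, put $x'_a=\sum_yp(y)r'(a\mid y)$. The matrix $r'$ has rank $|\mathcal A|$. So the equations $\sum_yq'(y)r'(a\mid y)=x'_a$ have a positive solution $q'$ that is smooth in $r'$ and equals $q$ at $r_\star$. Summing over $a$ shows that $q'$ is a probability vector. Set

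$$
f'(y\mid a)=q'(y)\,r'(a\mid y)/x'_a .
$$

By (11), this kernel has ideal policy $x'$ and inverse model $r'$. ∎

**Proof of Proposition 6.** In the direction $fh$, the score of $f$ is $h$. The score of $q$ is $h+k$, where

$$
k(s,s')=\frac{\sum_a\dot\pi(a\mid s)f(s'\mid s,a)}{q(s'\mid s)} .
$$

Neutrality gives $\mathbb E[hk]=0$. Independence of the rows and $\dot\pi\ne0$ give $k\ne0$. By (2), the value of $G$ in this direction is $-\mathbb Ek^2<0$. ∎

**Least-Squares Matching.** Take three states and two actions. Let $p$ be a positive vector with $p_1\ne p_2$, used at every state. Let the two rows of $f$ be $p\pm w$, where $w$ is a small nonzero multiple of $(1,-1,0)$. This target is adaptable, so Theorem 5 applies to rule (4) in a neighborhood of it.

Now consider the rule that minimizes $|\sum_ax_af(\cdot\mid a)-p|^2$. At this target, its derivative in the direction $fh$ is a nonzero multiple of $\sum_yw_yp_yh_y$. Neutral vectors are those orthogonal to $p$ and $w$. The vector $(w_yp_y)_y$ is not in the span of $p$ and $w$, so the derivative is nonzero for some neutral $h$. By Proposition 6 and continuity, $G$ has a negative eigenvalue throughout a neighborhood, and Theorem 3 applies there.

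**Derivation of (5).** Put $\bar m=x_0m_0+x_1m_1$ and $V_a=m_a(1-m_a)$. Then

$$
I_f=\operatorname{diag}(x_a/V_a),\qquad I_q=\frac{\nabla\bar m\,\nabla\bar m^\top}{\bar m(1-\bar m)} .
$$

Thus $G\succ0$ exactly when $\sum_a(\partial_a\bar m)^2V_a/x_a<\bar m(1-\bar m)$, and the reverse strict inequality gives a negative eigenvalue. With $\delta=m_1-m_0$,

$$
\partial_1\bar m=x_1(1+\beta\delta x_0),\qquad\partial_0\bar m=x_0(1-\beta\delta x_1),\qquad\bar m(1-\bar m)=x_0V_0+x_1V_1+x_0x_1\delta^2 .
$$

Substitute these, use $V_1-V_0=\delta(1-m_0-m_1)$, and divide by $x_0x_1\delta^2$ to obtain (5). ∎
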